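\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Conditions for Levitin-Polyak Well-posedness of Split Equilibrium Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Gibali and Reich proved that a finite-dimensional monotone split equilibrium problem with a unique solution is Levitin-Polyak well-posed by perturbations, and asked what happens in infinite dimensions. We extend their theorem to arbitrary Banach spaces under two compactness conditions which are automatic in finite dimensions. In Gelfand-Phillips spaces, which include all separable and all reflexive spaces, we show that these conditions are also necessary, for each individual problem. This class of spaces cannot be enlarged. In arbitrary Banach spaces we determine the constraints for which the theorem holds for all bifunctions. Finally, we characterize the split variational inequalities in reflexive spaces which are well-posed under all norm-continuous monotone perturbations.
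\end{abstract}

\section{Introduction}\label{Sec:1}

A problem is hard to treat numerically if its approximate solutions can stay far from its exact ones. Tykhonov \cite{Tyk} excluded this behavior by calling a minimization problem well-posed when all its minimizing sequences converge to a unique minimizer. Levitin and Polyak \cite{LP} also admitted sequences which satisfy the constraints only in the limit, and this leads to Levitin-Polyak (LP) well-posedness. Furi and Vignoli \cite{FV} gave metric criteria for well-posedness, and Zolezzi \cite{Zol} allowed the data to vary along the sequence, thereby introducing well-posedness by perturbations; see also \cite{DZ}. These notions were carried over to variational inequalities \cite{LucP,FHY} and to equilibrium problems \cite{BKP}.

Given a nonempty, closed and convex set $C$ in a real Banach space $E$ and a bifunction $f:E\times E\to\R$, the equilibrium problem EP$(f,C)$ of Blum and Oettli \cite{BO} asks for a point of
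\[
S_f:=\{z\in C: f(z,x)\ge0\ \ \forall x\in C\}.
\]
In a split problem \cite{CGR,He}, two problems are linked by an operator. Throughout, $C$ and $Q$ are nonempty, closed and convex sets in real Banach spaces $E_1$ and $E_2$, and $A:E_1\to E_2$ is linear and bounded. For bifunctions $f$ on $E_1$ and $g$ on $E_2$, let $S_f$ and $S_g$ be the solution sets of EP$(f,C)$ and EP$(g,Q)$. The split equilibrium problem SEP$(f,g,C,Q)$ asks for a point of
\begin{equation}\label{SEP}
S:=\{(x^*,y^*)\in S_f\times S_g: y^*=Ax^*\}.
\end{equation}
It is a split variational inequality (SVI) when
\begin{equation}\label{SVI}
f(z,x)=\ip{Fz}{x-z},\qquad g(w,y)=\ip{Gw}{y-w}
\end{equation}
for some $F:E_1\to E_1^*$ and $G:E_2\to E_2^*$.

Hu and Fang \cite{HF} studied LP well-posedness by perturbations for SVIs, and Shu, Sofonea and Xiao \cite{SSX} gave metric characterizations for abstract split problems. The work closest to ours is that of Dey, Gibali and Reich \cite[Section 5]{DGR}. They proved that if $E_1$ and $E_2$ are finite-dimensional and the perturbations are admissible (Definition \ref{Def:adm} below), then SEP$(f,g,C,Q)$ is LP well-posed by perturbations exactly when it has a unique solution. They asked whether this remains true in infinite dimensions. Dey, Vetrivel and Xu \cite{DVX} proved an unperturbed version and asked the same question for Hilbert spaces. The corresponding theorem of Dey and Reich \cite{DR} for multivalued SVIs is also finite-dimensional.

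Some restriction is certainly needed. It is classical that a convex function such as $\sum_n x_n^2/n$ on $\ell^2$ can have a unique minimizer without being well-posed (cf.\ \cite{DZ}). Our aim is to find the exact range of validity of the theorem of \cite{DGR}.

Our main result, Theorem \ref{Thm:main}, replaces finite-dimensionality by two conditions, (K1) and (K2). The first is a compactness property of $A$ on almost feasible sequences, and the second is a properness property of $A|_C$ over $S_g$. Neither involves $f$, and they do not force $C\cap A^{-1}(Q)$ to be locally compact. They are sufficient in all Banach spaces. In Gelfand-Phillips spaces they are necessary for \emph{every} problem: if one of them fails, then some admissible perturbation destroys well-posedness, even when $f$ and $g$ are strongly monotone. Theorem \ref{Thm:GP} shows that necessity breaks down in every other Banach space. Theorem \ref{Thm:all} describes, in all Banach spaces, the triples $(C,Q,A)$ for which the theorem of \cite{DGR} holds for all bifunctions, and settles the two questions above. Theorem \ref{Thm:SVI} gives an exact condition for SVIs under norm-continuous perturbations.

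The sufficiency proofs adapt the rescaling argument of \cite{DGR,DVX}. The main new ingredients are the perturbations of Lemmas \ref{Lem:real} and \ref{Lem:realVI}, which turn prescribed noncompact sequences into exact or approximate solutions. The use of weak$^*$ null sequences to separate pointwise from uniform behavior is familiar from the differentiability theory of convex functions \cite{BFab}. That well-posedness results depend on the mode of convergence of the data is known for convex minimization from Beer and Lucchetti \cite{BL}.

Section \ref{Sec:2} contains the background material. Section \ref{Sec:3} deals with approximating sequences and constructs the basic perturbation. Section \ref{Sec:4} introduces the compactness conditions and characterizes them metrically. The main theorems are proved in Section \ref{Sec:5}, SVIs are treated in Section \ref{Sec:6}, and Section \ref{Sec:7} lists what remains open.

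\section{Preliminaries}\label{Sec:2}

We write $\B(x,r)$ for a closed ball and $d(x,C)$ for the distance from $x$ to $C$. The space $E_1\times E_2$ carries the sum norm. The Kuratowski measure $\mu(B)$ of a bounded set $B$ is the infimum of those $\delta>0$ for which $B$ has a finite cover by sets of diameter less than $\delta$. The parameter set is a fixed ball $M=\B(p^*,\rho)$, $\rho>0$, in a normed space $N\ne\{0\}$. Statements about $(E,C,f)$ apply to both $(E_1,C,f)$ and $(E_2,Q,g)$.

The following hypotheses are those of \cite[Section 5]{DGR}.

\begin{definition}\label{Def:adm}
A function $\tilde f:M\times E\times E\to\R$ is an \emph{admissible perturbation} of $f=\tilde f(p^*,\cdot,\cdot)$ if
\begin{itemize}
\item[(i)] $\limsup_{t\to0^+}f(z+t(x-z),x)\le f(z,x)$ for all $z,x\in E$;
\item[(ii)] $\tilde f(p,z,x)+\tilde f(p,x,z)\le0$ for all $p\in M$ and $z,x\in E$;
\item[(iii)] $\tilde f(p,x,\cdot)$ is convex for all $p\in M$ and $x\in E$;
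\item[(iv)] $f(x,x)\ge0$ for all $x\in C$;
\item[(v)] $\tilde f(\cdot,x,\cdot)$ is continuous on $M\times E$ for all $x\in E$.
\end{itemize}
The bifunction $f$ is \emph{admissible} if the constant family $\tilde f(p,\cdot,\cdot)=f$ has these properties.
\end{definition}

From now on $f$ and $g$ are admissible. Note that $f(x,x)=0$ on $C$. We begin with the standard Minty lemma (cf.\ \cite{BO}).

\begin{lemma}\label{Lem:Minty}
$S_f=\{z\in C:f(x,z)\le0\ \forall x\in C\}$. In particular, $S_f$ is closed and convex.
\end{lemma}

\begin{proof}
The inclusion $\subset$ follows from (ii). Let $z$ belong to the right-hand side, let $x\in C$, and put $x_t=z+t(x-z)$ for $0<t\le1$. Then
\[
0=f(x_t,x_t)\le(1-t)f(x_t,z)+tf(x_t,x)\le tf(x_t,x),
\]
and (i) gives $f(z,x)\ge0$.
\end{proof}

The next lemma is a form of the local boundedness of monotone bifunctions \cite{AH}. We include a proof along the lines of \cite{BFit}.

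\begin{lemma}\label{Lem:bdd}
For each $x^*\in C$ there are $r,L>0$ with the following property. For every $z\in C\cap\B(x^*,r)$ there is $s\in E^*$ such that $\|s\|\le L$ and $f(z,x)\ge\ip{s}{x-z}$ for all $x\in E$.
\end{lemma}

\begin{proof}
Put $\psi(x)=\sup\{f(z,x):z\in C\cap\B(x^*,1)\}$. We have $f(z,x)\le-f(x,z)$, and the continuous convex function $f(x,\cdot)$ is bounded below on bounded sets. Hence $\psi$ is finite on $E$. It is also convex and lower semicontinuous, and therefore continuous, since $E$ is complete. Choose $0<r\le1$ and $m>0$ with $\psi\le m$ on $\B(x^*,2r)$.

For $z\in C\cap\B(x^*,r)$, let $s$ be a subgradient of $f(z,\cdot)$ at $z$. The required inequality holds because $f(z,z)=0$. It gives $\ip{s}{v}\le f(z,z+v)\le m$ for $\|v\|\le r$, so $\|s\|\le L:=m/r$.
\end{proof}

\begin{definition}
A bounded set $B\subset E$ is \emph{limited} if every weak$^*$ null sequence in $E^*$ tends to zero uniformly on $B$. The space $E$ is a \emph{Gelfand-Phillips space} if all its limited sets are relatively compact.
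\end{definition}

Separable spaces and reflexive spaces are Gelfand-Phillips spaces, whereas $\ell^\infty$ is not; see \cite{BD,DE}.

\begin{lemma}\label{Lem:GP}
Let $\{v_n\}$ be a bounded sequence without convergent subsequences in a Gelfand-Phillips space $E$. Then there are a subsequence $\{v_{n_k}\}$ and a weak$^*$ null sequence $\{\xi_k\}\subset E^*$ with $\ip{\xi_k}{v_{n_k}}=1$ for all $k$.
\end{lemma}

\begin{proof}
The set of terms is not limited. So there are $\delta>0$, a weak$^*$ null sequence $\{\eta_k\}$ and indices $n_k$ with $|\ip{\eta_k}{v_{n_k}}|\ge\delta$. No index can occur infinitely often, so we may assume that $n_1<n_2<\cdots$. Take $\xi_k=\eta_k/\ip{\eta_k}{v_{n_k}}$.
\end{proof}

We also need a theorem of Kadec and Pe\l czy\'nski; see \cite[Theorem 1.5.6]{AK}.

\begin{lemma}\label{Lem:KP}
Let $B$ be a bounded subset of a Banach space with $\inf_{v\in B}\|v\|>0$. If the weak closure of $B$ contains $0$ or is not weakly compact, then $B$ contains a basic sequence.
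\end{lemma}

Our last lemma embeds a sequence of maps in a continuous family. Fix points $\bar p_n\in M$ with $\|\bar p_n-p^*\|=\rho/n$, $n\ge1$. Put $\theta_n(p^*)=0$ and
\[
\theta_n(p)=\max\Big\{0,\,1-\Big|n-\frac{\rho}{\|p-p^*\|}\Big|\Big\},\qquad p\in M\setminus\{p^*\}.
\]
These functions form a locally finite continuous partition of unity on $M\setminus\{p^*\}$, and $\theta_n(\bar p_n)=1$.

\begin{lemma}\label{Lem:glue}
Let $h_n$ be continuous maps from a metric space $Z$ to a normed space. Suppose that, for each $z_0\in Z$, $h_n(z)\to0$ as $(n,z)\to(\infty,z_0)$. Then $h(p,z):=\sum_n\theta_n(p)h_n(z)$ is continuous on $M\times Z$, $h(p^*,\cdot)=0$ and $h(\bar p_n,\cdot)=h_n$.
\end{lemma}

\begin{proof}
Only continuity at the points $(p^*,z_0)$ needs checking. It follows from the bound $\|h(p,z)\|\le\sup_{n>k}\|h_n(z)\|$, valid for $\|p-p^*\|\le\rho/(k+1)$.
\end{proof}

\section{Approximating sequences and skew perturbations}\label{Sec:3}

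We first recall the notions of \cite{DGR}. Let $\tilde f$ and $\tilde g$ be admissible perturbations of $f$ and $g$, and let $p_n\to p^*$ in $M$.

\begin{definition}
A sequence $\{(x_n,y_n)\}\subset E_1\times E_2$ is a \emph{generalized approximating sequence} corresponding to $\{p_n\}$ if
\begin{equation}\label{feas}
d(x_n,C)+d(y_n,Q)+\|y_n-Ax_n\|\to0
\end{equation}
and, for some positive numbers $\epsilon_n\to0$,
\[
\tilde f(p_n,x_n,x)\ge-\epsilon_n\quad\forall x\in C,\qquad
\tilde g(p_n,y_n,y)\ge-\epsilon_n\quad\forall y\in Q.
\]
It is an \emph{approximating sequence} if, in addition, $x_n\in C$ and $y_n\in Q$.
\end{definition}

\begin{definition}
SEP$(f,g,C,Q)$ is \emph{LP well-posed by perturbations} if $S$ is a singleton and all generalized approximating sequences, for all $p_n\to p^*$, converge to its element. It is so \emph{in the generalized sense} if $S\neq\emptyset$ and each such sequence has a cluster point in $S$. The letters LP are dropped if this is required only of approximating sequences.
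\end{definition}

It is convenient to use a larger class of sequences, which is stable under contraction towards a solution.

\begin{definition}
A sequence $\{(x_n,y_n)\}$ is a \emph{Minty sequence} if it satisfies \eqref{feas} and, for some $p_n\to p^*$,
\[
\limsup_{n}\tilde f(p_n,x,x_n)\le0\quad\forall x\in C,\qquad
\limsup_{n}\tilde g(p_n,y,y_n)\le0\quad\forall y\in Q.
\]
\end{definition}

By (ii), generalized approximating sequences are Minty sequences. So are subsequences of Minty sequences.

\begin{lemma}\label{Lem:local}
Suppose that $S$ is nonempty and bounded, and that every bounded Minty sequence has a cluster point in $S$. Then SEP$(f,g,C,Q)$ is LP well-posed by perturbations in the generalized sense. If $S$ is a singleton, it is LP well-posed by perturbations.
\end{lemma}

\begin{proof}
For the first assertion it suffices to show that every Minty sequence $u_n=(x_n,y_n)$ is bounded. Fix $u^*=(x^*,y^*)\in S$ and $R>\sup_{u\in S}\|u-u^*\|$. If $\{u_n\}$ is unbounded, pass to a subsequence with $\|u_n-u^*\|\ge R$ and put
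\[
t_n=R/\|u_n-u^*\|,\qquad (z_n,w_n)=u^*+t_n(u_n-u^*).
\]
The expression in \eqref{feas} is a convex function of $(x_n,y_n)$ which vanishes at $u^*$. Hence $\{(z_n,w_n)\}$ satisfies \eqref{feas}. For $x\in C$, (iii) gives
\[
\tilde f(p_n,x,z_n)\le\max\{\tilde f(p_n,x,x^*),\tilde f(p_n,x,x_n)\},
\]
and $\tilde f(p_n,x,x^*)\to f(x,x^*)\le0$. The same applies to $\tilde g$. Thus $\{(z_n,w_n)\}$ is a bounded Minty sequence. It has a cluster point in $S$ at distance $R$ from $u^*$, which is impossible.

The second assertion follows by applying the first to every subsequence.
\end{proof}

We now introduce the perturbations used to prove necessity.

\begin{definition}
A \emph{skew perturbation} of $f$ is a function $\tilde f(p,z,x)=f(z,x)+h(p,z,x)$, where $h$ is continuous on $M\times E\times E$, affine in each of $z$ and $x$, and satisfies
\[
h(p,z,x)=-h(p,x,z),\qquad h(p^*,\cdot,\cdot)=0.
\]
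\end{definition}

Skew perturbations are admissible. They leave $f(z,x)+f(x,z)$ unchanged, so they also preserve strict and strong monotonicity.

\begin{lemma}\label{Lem:real}
Let $x^*\in C$, let $r$ be as in Lemma \ref{Lem:bdd}, and let $\{x_n\}\subset C\cap\B(x^*,r)$. Suppose that $\ip{\xi_n}{x_n}=1$ for all $n$, where $\{\xi_n\}$ is weak$^*$ null. Then $f$ has a skew perturbation $\tilde f$ such that
\[
\tilde f(\bar p_n,x_n,x)\ge0\qquad\forall x\in E,\ n\ge1.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:bdd} there are $s_n\in E^*$ with $\|s_n\|\le L$ and
\[
f(x_n,x)\ge b_n(x):=\ip{s_n}{x-x_n}\qquad\forall x\in E.
\]
Define
\[
h_n(z,x)=\ip{\xi_n}{x}\,b_n(z)-\ip{\xi_n}{z}\,b_n(x).
\]
This function is continuous, antisymmetric and affine in each variable. Since $b_n(x_n)=0$ and $\ip{\xi_n}{x_n}=1$,
\[
f(x_n,x)+h_n(x_n,x)=f(x_n,x)-b_n(x)\ge0 .
\]
The sequence $\{\xi_n\}$ is bounded by the uniform boundedness principle. Hence $\ip{\xi_n}{x}\to0$ as $(n,x)\to(\infty,x_0)$, for each $x_0\in E$. The functions $b_n$ are uniformly bounded on bounded sets. So Lemma \ref{Lem:glue} applies with $Z=E\times E$, and $\tilde f=f+\sum_n\theta_nh_n$ has the required properties.
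\end{proof}

\section{Compactness conditions and their metric characterization}\label{Sec:4}

A sequence $\{x_n\}$ will be called \emph{almost feasible} if it is bounded, lies in $C$, and satisfies $d(Ax_n,Q)\to0$. We consider three conditions.
\begin{itemize}
\item[(K)] Every almost feasible sequence has a convergent subsequence.
\item[(K1)] For every almost feasible sequence $\{x_n\}$, the sequence $\{Ax_n\}$ has a convergent subsequence.
\item[(K2)] Every bounded sequence $\{x_n\}\subset C$ for which $\{Ax_n\}$ converges to a point of $S_g$ has a convergent subsequence.
\end{itemize}
Condition (K) implies (K1) and (K2), and it holds whenever $\dim E_1<\infty$. Each condition can be tested in a single ball, in the spirit of \cite{FV}.

\begin{theorem}\label{Thm:metric}
Let $(x^*,y^*)\in S$. For $W\in\{Q,S_g\}$ and $\epsilon>0$, put
\[
\Gamma_W(\epsilon)=\{x\in C\cap\B(x^*,1):d(Ax,W)\le\epsilon\}.
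\]
Then {\rm(K)} holds if and only if $\mu(\Gamma_Q(\epsilon))\to0$ as $\epsilon\to0$. Conditions {\rm(K1)} and {\rm(K2)} both hold if and only if
\[
\mu\big(A(\Gamma_Q(\epsilon))\big)+\mu\big(\Gamma_{S_g}(\epsilon)\big)\to0\quad\text{as }\epsilon\to0.
\]
\end{theorem}

\begin{proof}
Let $T$ be $A$ or the identity $I$. We claim that $\mu(T(\Gamma_W(\epsilon)))\to0$ is equivalent to the following property $(T,W)$: the sequence $\{Tx_n\}$ has a convergent subsequence whenever $\{x_n\}\subset C$ is bounded and $d(Ax_n,W)\to0$.

Suppose that the measures tend to zero, and take such a sequence. For a small fixed $t\in(0,1]$, the points $x_n'=x^*+t(x_n-x^*)$ lie in $C\cap\B(x^*,1)$. Since $W$ is convex and contains $Ax^*$, each $\Gamma_W(\epsilon)$ contains all but finitely many of them. Hence $\{Tx_n'\}$ is totally bounded, and so is $\{Tx_n\}$.

If the measures do not tend to zero, then by monotonicity they all exceed $2\delta$ for some $\delta>0$. No set $T(\Gamma_W(\epsilon))$ is then covered by finitely many closed balls of radius $\delta$. So we can choose $x_n\in\Gamma_W(1/n)$ with $\|Tx_n-Tx_m\|>\delta$ for $m<n$, and $(T,W)$ fails. This proves the claim.

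Now (K) is $(I,Q)$, (K1) is $(A,Q)$, and $(I,S_g)$ implies (K2). Conversely, (K1) and (K2) together imply $(I,S_g)$, because $S_g$ is a closed subset of $Q$.
\end{proof}

\begin{example}
Condition (K) holds if $C$ is boundedly compact, that is, if its bounded subsets are relatively compact. It also holds, for any $C$, if $E_1=E_2$, the operator $I-A$ is compact and $Q$ is boundedly compact. Compactness of $C\cap A^{-1}(Q)$ does not suffice. For $C=E_1=E_2=\ell^2$, $Q=\{0\}$ and $Ae_n=e_n/n$, this set is $\{0\}$, but the unit vectors $e_n$ form an almost feasible sequence.
\end{example}

\begin{example}\label{Ex:bang}
Let $E_1=L^1(0,1)$, $C=\{x:|x|\le1\text{ a.e.}\}$ and $E_2=\R^m$. Fix $c\in\R^m\setminus\{0\}$ and put
\[
Ax=\Big(\int_0^1t^{j-1}x(t)\,dt\Big)_{j=1}^m,\qquad Q=\overline{A(C)},\qquad g(w,y)=c\cdot(w-y).
\]
Here $C\cap A^{-1}(Q)=C$ is bounded and not compact, so (K) fails. Condition (K1) is obvious. The polynomial $a(t)=\sum_jc_jt^{j-1}$ is nonzero almost everywhere, and $S_g=\{w\in Q:c\cdot w=\int_0^1|a|\}$. If $x_n\in C$ and $Ax_n\to w\in S_g$, then
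\[
\int_0^1|a|\,|x_n-\operatorname{sgn}a|=\int_0^1|a|-c\cdot Ax_n\to0 .
\]
Thus $x_n\to\operatorname{sgn}a$ in measure, and hence in $L^1$. So (K2) holds.
\end{example}

\section{Well-posedness and uniqueness of solutions in Banach spaces}\label{Sec:5}

We can now state our main result.

\begin{theorem}\label{Thm:main}
Let $E_1$ and $E_2$ be real Banach spaces, and let $f$ and $g$ be admissible. Consider the following statements.
\begin{itemize}
\item[(a)] $S$ is a singleton, and {\rm(K1)} and {\rm(K2)} hold.
\item[(b)] SEP$(f,g,C,Q)$ is LP well-posed by perturbations for all admissible perturbations of $f$ and $g$.
\item[(c)] SEP$(f,g,C,Q)$ is well-posed by perturbations for all skew perturbations of $f$ and $g$.
\end{itemize}
Then {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)}. If $E_1$ and $E_2$ are Gelfand-Phillips spaces, the three statements are equivalent.

The same assertions hold with ``nonempty and bounded'' in place of ``a singleton'' in {\rm(a)}, and with well-posedness in the generalized sense in {\rm(b)} and {\rm(c)}.
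\end{theorem}

\begin{proof}
We prove both versions together.

(a)$\Rightarrow$(b). Fix admissible perturbations and a bounded Minty sequence $\{(x_n,y_n)\}$. Choose $x_n'\in C$ with $\|x_n'-x_n\|\to0$. Then $\{x_n'\}$ is almost feasible and $\|y_n-Ax_n'\|\to0$. By (K1), we may pass to a subsequence along which $Ax_n'$ and $y_n$ converge to some $w\in Q$. By (v),
\[
g(y,w)=\lim_n\tilde g(p_n,y,y_n)\le0\qquad\forall y\in Q,
\]
so $w\in S_g$ by Lemma \ref{Lem:Minty}. Now (K2) yields a further subsequence along which $x_n'$ and $x_n$ converge to some $z\in C$. Then $w=Az$, and the argument just used for $w$ shows that $z\in S_f$. Thus $(z,w)\in S$, and Lemma \ref{Lem:local} gives (b).

(b)$\Rightarrow$(c). Skew perturbations are admissible, and approximating sequences are generalized approximating sequences.

(c)$\Rightarrow$(a). Let both spaces be Gelfand-Phillips spaces. In the first version $S$ is a singleton by definition. In the second, $S$ is nonempty by definition, and it is compact because every sequence in $S$ is an approximating sequence for $p_n\equiv p^*$. Fix $u^*=(x^*,y^*)\in S$, and take $r>0$ so small that Lemma \ref{Lem:bdd} holds both for $f$ at $x^*$ and for $g$ at $y^*$. If (K1) or (K2) fails, we shall find skew perturbations and an approximating sequence without cluster points. This contradicts both versions of (c).

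Suppose that (K1) fails. Take an almost feasible sequence $\{x_n\}$ such that $\{Ax_n\}$ has no convergent subsequence, and choose $y_n\in Q$ with $\|y_n-Ax_n\|\to0$. Both $\{x_n\}\subset C$ and $\{y_n\}\subset Q$ are bounded, and neither has a convergent subsequence. These properties, and the relation $\|y_n-Ax_n\|\to0$, persist if we replace $(x_n,y_n)$ by
\[
u^*+t\big((x_n,y_n)-u^*\big)
\]
with a fixed $t\in(0,1]$. So we may assume that $x_n\in\B(x^*,r)$ and $y_n\in\B(y^*,r)$.

Apply Lemma \ref{Lem:GP} first in $E_1$ and then in $E_2$. After relabeling, we obtain weak$^*$ null sequences $\{\xi_n\}\subset E_1^*$ and $\{\eta_n\}\subset E_2^*$ with $\ip{\xi_n}{x_n}=\ip{\eta_n}{y_n}=1$. Lemma \ref{Lem:real} provides skew perturbations such that
\[
\tilde f(\bar p_n,x_n,\cdot)\ge0,\qquad\tilde g(\bar p_n,y_n,\cdot)\ge0 .
\]
Hence $\{(x_n,y_n)\}$ is an approximating sequence corresponding to $\{\bar p_n\}$, and it has no cluster point.

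Suppose that (K2) fails. Take a bounded sequence $\{x_n\}\subset C$ without convergent subsequences such that $Ax_n\to w\in S_g$. Since $S_g$ is convex, we may replace $x_n$ by $x^*+t(x_n-x^*)$ and $w$ by $y^*+t(w-y^*)$, and so assume that $x_n\in\B(x^*,r)$. After passing to a subsequence, Lemmas \ref{Lem:GP} and \ref{Lem:real} give a skew perturbation with $\tilde f(\bar p_n,x_n,\cdot)\ge0$. Leave $g$ unperturbed. Then $\{(x_n,w)\}$ is an approximating sequence without cluster points.
\end{proof}

\begin{remark}
The theorem of \cite[Section 5]{DGR} is the implication (a)$\Rightarrow$(b) for finite-dimensional $E_1$ and $E_2$. In Example \ref{Ex:bang}, where $E_1$ is not reflexive and the feasible set is not locally compact, (b) holds for every admissible $f$ with $\operatorname{sgn}a\in S_f$, for instance for $f=0$.
\end{remark}

\begin{corollary}\label{Cor}
Let $E_1$ and $E_2$ be Gelfand-Phillips spaces.
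\begin{itemize}
\item[(1)] For an equilibrium problem, that is, for $E_1=E_2$, $A=I$, $C=Q$ and $f=g$, statement {\rm(b)} holds if and only if the solution exists and is unique and $C$ is boundedly compact.
\item[(2)] If $C=E_1$, $Q=E_2$ and $\dim E_1=\infty$, then {\rm(c)} fails for every $A$ and all admissible $f$ and $g$.
\end{itemize}
\end{corollary}

\begin{proof}
In (1), condition (K1) says that $C$ is boundedly compact, and (K2) is trivial.

In (2), suppose that (c), and hence (a), holds. By (K1), $A$ is compact, so it is not bounded below on any infinite-dimensional subspace. Choose inductively unit vectors $v_n$ and norm-one functionals $\eta_n$ with $\|Av_n\|<1/n$, $\ip{\eta_m}{v_n}=0$ for $m<n$, and $\ip{\eta_n}{v_n}=1$. Then $\|v_n-v_m\|\ge1$ for $m\neq n$. If $(x^*,y^*)\in S$, the sequence $\{x^*+v_n\}$ violates (K2).
\end{proof}

The next theorem shows that the assumption on the spaces in Theorem \ref{Thm:main} is exact, for each of the two spaces separately.

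\begin{theorem}\label{Thm:GP}
Let $E$ be a Banach space which is not a Gelfand-Phillips space. There is a problem with $E_1=E$ and $E_2=\R$ which satisfies statement {\rm(b)} of Theorem \ref{Thm:main} but not {\rm(K2)}. There is also a problem with $E_1$ separable and $E_2=E$ which satisfies {\rm(b)} but not {\rm(K1)}.
\end{theorem}

\begin{proof}
Subsets and multiples of limited sets are limited. So there is a countable limited set $B\subset\B(0,1/2)$ which is not relatively compact. Take $e\in E$ and $\ell\in E^*$ with $\|e\|=\|\ell\|=\ip{\ell}{e}=1$, and let $D$ be the closed convex hull of $\{0\}\cup(e+B)$. This set is bounded, separable and not compact. It is limited, because $\sup_D|\xi|\le|\ip{\xi}{e}|+\sup_B|\xi|$ for every $\xi\in E^*$. The inequality $\|z\|\le3\ip{\ell}{z}$ holds on $\{0\}\cup(e+B)$, hence on $D$. Therefore
\begin{equation}\label{cone}
\|z\|\le3\ip{\ell}{z}+4\,d(z,D)\qquad\forall z\in E.
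\end{equation}
The bifunction $k(z,x)=\ip{\ell}{x-z}$ is admissible, and $0$ is the only solution of EP$(k,D)$.

Let $\tilde k$ be an admissible perturbation of $k$, and let $p_n\to p^*$. We claim that
\begin{equation}\label{claim}
d(z_n,D)\to0\ \text{ and }\ \limsup_n\tilde k(p_n,0,z_n)\le0\quad\Longrightarrow\quad z_n\to0 .
\end{equation}
The continuous convex functions $\phi_n=\tilde k(p_n,0,\cdot)$ converge pointwise to $\ell$. Let $s_n$ be a subgradient of $\phi_n$ at $0$. The inequalities
\[
\phi_n(0)-\phi_n(-x)\le\ip{s_n}{x}\le\phi_n(x)-\phi_n(0)
\]
show that $\{s_n-\ell\}$ is weak$^*$ null. It is therefore bounded and tends to zero uniformly on $D$. Hence $\ip{s_n-\ell}{z_n}\to0$, and
\[
\limsup_n\ip{\ell}{z_n}=\limsup_n\ip{s_n}{z_n}\le\limsup_n\big(\phi_n(z_n)-\phi_n(0)\big)\le0 .
\]
Together with \eqref{cone}, this proves \eqref{claim}.

For the first problem take $C=D$, $f=k$, $A=0$, $Q=\{0\}$ and $g=0$. For the second, let $E_1$ be the closed linear span of $D$, let $A$ be its inclusion in $E$, and take $C=Q=D$, $f=0$ and $g=k$. In both cases $S=\{(0,0)\}$, and by \eqref{claim} and \eqref{feas} every Minty sequence converges to $(0,0)$. So (b) holds. Since $D$ is not compact, (K2) fails in the first case and (K1) in the second.
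\end{proof}

If the equivalence of uniqueness and well-posedness is required for all bifunctions at once, there is an exact answer in every Banach space.

\begin{theorem}\label{Thm:all}
Let $E_1$ and $E_2$ be arbitrary real Banach spaces, and suppose that $\Gamma:=C\cap A^{-1}(Q)\neq\emptyset$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Condition {\rm(K)} holds.
\item[(b)] For all admissible $f,g$ and all their admissible perturbations, SEP$(f,g,C,Q)$ is LP well-posed by perturbations if and only if it has a unique solution.
\item[(c)] For every $x^*\in\Gamma$ and every continuous norm $q$ on $E_1$, the problem with $f(z,x)=q(x-x^*)-q(z-x^*)$ and $g=0$ is well-posed for the constant perturbations.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{Thm:main} gives (a)$\Rightarrow$(b). The bifunctions in (c) are admissible and $S=\{(x^*,Ax^*)\}$, so (b)$\Rightarrow$(c).

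Suppose that (K) fails, and let $\{x_n\}$ be an almost feasible sequence without convergent subsequences. If it has a weakly convergent subsequence, pass to it and let $x^*$ be its weak limit. Then $x^*\in\Gamma$, since $C$ is weakly closed and $x\mapsto d(Ax,Q)$ is weakly lower semicontinuous. Otherwise, let $x^*$ be any point of $\Gamma$. After discarding finitely many terms, $\inf_n\|x_n-x^*\|>0$.

In the first case, the weak closure of $\{x_n-x^*:n\ge1\}$ contains $0$. In the second, it is not weakly compact, by the Eberlein-\v Smulian theorem. So Lemma \ref{Lem:KP} gives a basic sequence $v_k=x_{n_k}-x^*$. The indices $n_k$ are distinct, hence $n_k\to\infty$.

Let $Y$ be the closed linear span of $\{v_k\}$. Normalize its coordinate functionals and extend them to norm-one functionals $\eta_k\in E_1^*$. Put
\[
q(v)=d(v,Y)+\sum_{k=1}^\infty2^{-k}|\ip{\eta_k}{v}|,\qquad v\in E_1 .
\]
This is a seminorm with $q\le2\|\cdot\|$. It is a norm because the $\eta_k$ separate the points of $Y$. For the corresponding bifunction $f$,
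\[
f(x_{n_k},x)\ge-q(v_k)\ge-2^{-k}\|v_k\|\qquad\forall x\in C .
\]
Choose $y_k\in Q$ with $\|y_k-Ax_{n_k}\|\to0$. Then $\{(x_{n_k},y_k)\}$ is an approximating sequence without cluster points, so (c) fails.
\end{proof}

\begin{remark}
Take $Q=E_2$ and let $C$ be the closed unit ball. Then (K) holds only if $\dim E_1<\infty$. So the theorem of \cite{DGR} is valid for all data on a given pair of Banach spaces if and only if $E_1$ is finite-dimensional, whatever $E_2$ may be. Since (c) involves neither perturbations nor points outside $C\times Q$, the conclusion of \cite[Theorem 4.1]{DVX} also fails, for suitable bifunctions, on every triple $(C,Q,A)$ with $\Gamma\neq\emptyset$ which violates (K).
\end{remark}

\section{Split variational inequalities in reflexive spaces}\label{Sec:6}

For an SVI, condition (v) allows the perturbed operators to converge only in the weak$^*$ sense. We now determine what happens when they converge in norm.

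Call an admissible perturbation $\tilde f$ \emph{regular} if, for each $x\in C$, $\tilde f(p,x,\cdot)\to f(x,\cdot)$ uniformly on bounded sets as $p\to p^*$. Constant perturbations are regular.

A \emph{continuous monotone perturbation} of $F:E\to E^*$ is a norm-continuous map $\tilde F:M\times E\to E^*$ with $\tilde F(p^*,\cdot)=F$ and
\[
\ip{\tilde F(p,z)-\tilde F(p,z')}{z-z'}\ge0\qquad\forall p\in M,\ z,z'\in E.
\]
It defines the regular admissible perturbation $\tilde f(p,z,x)=\ip{\tilde F(p,z)}{x-z}$.

\begin{lemma}\label{Lem:realVI}
Let $F:E\to E^*$ be monotone and norm-continuous. Let $x_n\to x^*$ weakly, and suppose that $\ip{\xi_n}{x_n-x^*}=1$ for all $n$, where $\{\xi_n\}$ is weak$^*$ null. Then $F$ has a continuous monotone perturbation with $\tilde F(\bar p_n,x_n)=Fx^*$ for all $n$.
\end{lemma}

\begin{proof}
Put $v_n=x_n-x^*$ and
\[
T_nz=z-\ip{\xi_n}{z-x^*}v_n,\qquad
F_nz=F(T_nz)-\ip{F(T_nz)-Fx^*}{v_n}\,\xi_n .
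\]
Then $T_nx_n=x^*$, so $F_nx_n=Fx^*$. The map $F_n$ is continuous, and it is monotone because
\[
\ip{F_nz-F_nz'}{z-z'}=\ip{F(T_nz)-F(T_nz')}{T_nz-T_nz'}\ge0 .
\]
The sequences $\{v_n\}$ and $\{\xi_n\}$ are bounded. As $(n,z)\to(\infty,z_0)$, we have $T_nz\to z_0$, and so $F(T_nz)\to Fz_0$ in norm. Since $\{v_n\}$ is weakly null, $\ip{F(T_nz)-Fx^*}{v_n}\to0$. Thus $F_nz-Fz\to0$ in norm.

By Lemma \ref{Lem:glue}, $\tilde F=F+\sum_n\theta_n(F_n-F)$ is continuous and $\tilde F(\bar p_n,\cdot)=F_n$. For $p\ne p^*$, the map $\tilde F(p,\cdot)$ is a convex combination of the $F_n$, so it is monotone.
\end{proof}

\begin{theorem}\label{Thm:SVI}
Let $E_1$ be reflexive, let $f$ and $g$ be admissible, and let $S=\{(x^*,y^*)\}$. Consider the condition
\begin{itemize}
\item[{\rm(P)}] every almost feasible sequence which converges weakly to $x^*$ converges in norm.
\end{itemize}
\begin{itemize}
\item[(1)] If {\rm(P)} holds, then SEP$(f,g,C,Q)$ is LP well-posed by perturbations for all regular perturbations of $f$ and $g$.
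\item[(2)] Let $E_2$ be reflexive as well, and let $f,g$ be given by \eqref{SVI} with $F,G$ monotone and norm-continuous. Then the problem is LP well-posed by perturbations for all continuous monotone perturbations of $F$ and $G$ if and only if {\rm(P)} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Let $\{(x_n,y_n)\}$ be a bounded Minty sequence. Pass to a subsequence with $x_n\to z$ weakly. By \eqref{feas}, $z\in C$, $Az\in Q$ and $y_n\to Az$ weakly. For $x\in C$, weak lower semicontinuity of $f(x,\cdot)$ and regularity give
\[
f(x,z)\le\liminf_nf(x,x_n)=\liminf_n\tilde f(p_n,x,x_n)\le0 .
\]
So $z\in S_f$ by Lemma \ref{Lem:Minty}, and likewise $Az\in S_g$. Hence $z=x^*$. Applying (P) to points $x_n'\in C$ with $\|x_n'-x_n\|\to0$, we obtain $(x_n,y_n)\to(x^*,y^*)$. Lemma \ref{Lem:local} completes the proof of (1).

(2) Sufficiency follows from (1). Suppose that (P) fails. Then there is an almost feasible sequence with $x_n\to x^*$ weakly and $\inf_n\|x_n-x^*\|>0$. It has no norm convergent subsequence. Choose $y_n\in Q$ with $\|y_n-Ax_n\|\to0$, so that $y_n\to y^*$ weakly. After passing to a subsequence, either $y_n\to y^*$ in norm, or $\{y_n\}$ has no norm convergent subsequence.

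In the first case replace $y_n$ by $y^*$, leave $G$ unperturbed, and apply Lemma \ref{Lem:GP} to $\{x_n-x^*\}$. In the second case apply that lemma successively to $\{x_n-x^*\}$ and $\{y_n-y^*\}$. In both cases, after relabeling, Lemma \ref{Lem:realVI} gives continuous monotone perturbations with
\[
\tilde F(\bar p_n,x_n)=Fx^*,\qquad\tilde G(\bar p_n,y_n)=Gy^* .
\]
Since $x^*\in S_f$, for all $x\in C$ we have
\[
\ip{\tilde F(\bar p_n,x_n)}{x-x_n}=\ip{Fx^*}{x-x^*}-\ip{Fx^*}{x_n-x^*}\ge-|\ip{Fx^*}{x_n-x^*}| .
\]
The last term is independent of $x$ and tends to zero. The same estimate holds for $\tilde G$. Hence $\{(x_n,y_n)\}$ is an approximating sequence which does not converge to $(x^*,y^*)$.
\end{proof}

\begin{example}
Let $C=Q$ be the closed unit ball of an infinite-dimensional Hilbert space, let $A=I$, and let $F=G$ be monotone and continuous. Suppose that the variational inequality has a unique solution $x^*$. If $\|x^*\|=1$, then (P) holds, because $\|x-x^*\|^2\le2\ip{x^*}{x^*-x}$ on $C$. If $\|x^*\|<1$, then (P) is violated by $x^*+(1-\|x^*\|)e_n$, where $\{e_n\}$ is orthonormal. So the problem is LP well-posed under all continuous monotone perturbations exactly when its solution lies on the unit sphere. By Corollary \ref{Cor}, it is never so under all admissible perturbations.
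\end{example}

\section{Conclusion}\label{Sec:7}

Finite-dimensionality in the theorem of \cite{DGR} can be replaced by (K1) and (K2) in all Banach spaces. These conditions are necessary for every individual problem precisely in the class of Gelfand-Phillips spaces. Condition (K) describes, in all Banach spaces, the constraints for which uniqueness always implies well-posedness. Condition (P) is exact for SVIs in reflexive spaces under norm-continuous monotone perturbations.

Two questions are not settled here. The first is to characterize the individual problems which satisfy statement (b) of Theorem \ref{Thm:main} in spaces such as $\ell^\infty$. The second is to find the exact condition under regular perturbations for bifunctions which are not of the form \eqref{SVI}.

\end{document}
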